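\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\fq}{{\mathbb F}_q}
\newcommand{\RS}{{\mathcal{RS}}}
\newcommand{\Mcal}{{\mathcal M}}
\newcommand{\Ecal}{{\mathcal E}}

\begin{document}

\title{A short proof of the Gao--Li theorem on the error distance of standard Reed-Solomon codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Li gave explicit conditions under which a word of degree $k+\ell$ is ordinary, or is not a deep hole, for the Reed-Solomon code of length $q$ and dimension $k$ over $\fq$. We give a short proof of their theorem, with the same constants and for every $q$. Like theirs, it uses Weil's bound. The sieve, the enumeration of permutations by cycle type and the saddle point analysis are replaced by one application of the arithmetic-geometric mean inequality. For a fixed rate in $(0,1)$, a fixed $\gamma_0<1$ and large $q$, the same argument shows that all words with $1\le \ell\le 1+\gamma_0\sqrt q$ are ordinary, in every characteristic. One asymptotic statement in the arXiv version of their paper is false as printed, and we prove a corrected form of it.
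\end{abstract}

\section{Introduction}

Reed-Solomon codes are basic objects of coding theory, yet it is hard to determine how far a given word lies from such a code. For words of small degree, the question can be studied with character sums.

Let $\fq$ be a finite field of order $q$ and characteristic $p$, and let $k,\ell$ be positive integers. The standard Reed-Solomon code $\RS_{q,k}$ consists of the words $(g(\alpha))_{\alpha\in\fq}$ with $g\in\fq[x]$ and $\deg g<k$. Every word comes in this way from a unique polynomial of degree less than $q$. Scaling a word does not change its Hamming distance to the code, so we consider monic polynomials only. Write $\Mcal_j$ for the set of those of degree $j$. For $f\in\Mcal_{k+\ell}$ the distance is
\[
d(f,\RS_{q,k})=q-\max_{\deg g<k}\#\{\alpha\in\fq: f(\alpha)=g(\alpha)\}.
\]
Counting the roots of $f-g$, and interpolating $f$ at $k$ points, gives the familiar bounds
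\begin{equation}\label{eq:trivial}
q-k-\ell\le d(f,\RS_{q,k})\le q-k.
\end{equation}

\subsection{Deep holes and ordinary words}

A word attaining the upper bound in \eqref{eq:trivial} is a \emph{deep hole}, and one attaining the lower bound is \emph{ordinary}. The conjecture of Cheng and Murray \cite{CM} says that, with known exceptions, only words of degree $k$ are deep holes. Y.~Li and Wan \cite{LiYWan} and Zhu and Wan \cite{ZW} treated words of small degree, and Kaipa \cite{Kaipa} treated $k\ge (q-1)/2$. A proof of the conjecture is given in a recent preprint of Fang \cite{Fang}; see also Chen and Huang \cite{CH} and Fan \cite{Fan}. The classification of deep holes does not decide which words are ordinary.

J.~Li and Wan \cite{LW20} estimated the number of codewords at each distance from $f$, using their sieve for distinct coordinates. Gao and Li \cite{GL} sharpened the error term, and Gao \cite{Gao} extended their method to general Hayes classes. We cite \cite{GL} by the numbering of its arXiv version of May 2022. For $0<c<1$ put
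\begin{align*}
H(c)&=c\ln\frac1c+(1-c)\ln\frac1{1-c},\\
F(p,c)&=\frac{(p-1)c}{p}\ln\frac1c+(1-c)\ln\frac1{1-c}-\frac{1+c}{p}\ln(1+c).
\end{align*}
Our aim is a short proof of the main theorem of Gao and Li.

\begin{thm}[{\cite[Theorem 2]{GL}}]\label{thm:main}
Let $f\in\Mcal_{k+\ell}$.
\begin{itemize}
\item[(a)] If $c=(k+\ell)/q<1$ and
\[
F(p,c)\ge(\ell-1)\left(\frac{\ln q}{q}+\frac{\ln(2p)}{\sqrt q}\right)+\frac2{3q}+\frac{3\ln q}{2q},
\]
then $d(f,\RS_{q,k})=q-k-\ell$.
\item[(b)] If $c=(k+1)/q<1$ and
\[
F(p,c)\ge(\ell-1)\left(\frac{\ln q}{2q}+\frac{\ln(2p)}{\sqrt q}\right)+\frac2{3q}+\frac{3\ln q}{2q},
\]
then $d(f,\RS_{q,k})\le q-k-1$.
\end{itemize}
\end{thm}

In fact we prove the slightly sharper form \cite[Theorem 7]{GL}, which is Theorem~\ref{thm:sharp} below. The argument also gives the following.

\begin{thm}\label{thm:rate}
Let $0<\gamma_0<1$, $\ell\le 1+\gamma_0\sqrt q$ and $f\in\Mcal_{k+\ell}$. Then $d(f,\RS_{q,k})=q-k-\ell$ whenever
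\begin{equation}\label{eq:range}
\min\{k+\ell,\;q-k-\ell\}\ge\frac{2(\ell+1)\ln q}{1-\gamma_0}.
\end{equation}
In particular, for each $\delta>0$ there is $q_0=q_0(\delta,\gamma_0)$ such that $f$ is ordinary if $q\ge q_0$ and $\delta q\le k+\ell\le(1-\delta)q$.
\end{thm}

This contains the fixed-rate result \cite[Theorem 3(a)]{GL}. It removes the lower bound on $p$ required there and allows any $\gamma_0<1$.

\medskip
\noindent\textbf{Remark.} As printed, \cite[Theorem 3(b)]{GL} asserts that $f$ is ordinary if $3\le k+\ell\le 0.7q$, $q\ge q_0$ and $\ell\le1+\gamma_0\sqrt q$, where $q_0,\gamma_0>0$ depend only on $p$. This is false. The choice $k=1$, $f=x^{p^2}$ meets these conditions for large $q$. But $f$ permutes $\fq$, so its distance to the constants is $q-1$ and not $q-p^2$. The constant $\gamma_0$ chosen in the proof in \cite{GL} also depends on $c=(k+\ell)/q$, and for fixed $c$ the statement follows from Theorem~\ref{thm:rate}. Condition \eqref{eq:range} gives a correct version that is uniform in $c$.

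\subsection{Preliminaries}

As in \cite{LW20,GL}, we count factorizations with characters, and the issue is to bound a character sum over the $r$-subsets of $\fq$. The sieve expresses this sum through all powers $\chi^i$ of the character. These may be trivial when $p\mid i$, which is why \cite{GL} has to count permutations by cycle type and estimate the result by a saddle point argument.

We use $\chi$ alone, and bound the sum by roughly the square root of its number of terms. For large $p$ this can be much weaker than the estimate in \cite{GL}. The point of this paper is that it still suffices for Theorem~\ref{thm:main} when $\ell\ge2$ or $p=2$, because the term $\ln(2p)$ in the hypothesis covers the loss. The remaining case is elementary.

The subset estimate itself (Lemma~\ref{lem}) is not new. It is the first step in the proof of Lemma~8 of Chen, Hu and Ma \cite{CHM}, who apply it to algebraic geometry codes. For numbers with sum zero, the same argument and the resulting square root bound appear in Han and Niles-Weed \cite{HNW}. Earlier, Kosters \cite{Kosters} used a product generating function in place of the sieve to count subset sums in abelian groups.

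Our notation is as follows.
\begin{itemize}
\item $\Ecal$ is the multiplicative group of residues $1+a_1t+\dots+a_\ell t^\ell$ in $\fq[t]/(t^{\ell+1})$. It has order $q^\ell$.
\item For monic $h$, put $\langle h\rangle=t^{\deg h}h(1/t)\bmod t^{\ell+1}\in\Ecal$. Then $\langle gh\rangle=\langle g\rangle\langle h\rangle$. For $f,g\in\Mcal_{k+\ell}$, we have $\langle f\rangle=\langle g\rangle$ exactly when $\deg(f-g)<k$.
\item For a character $\chi$ of $\Ecal$, we abbreviate $\chi(\langle h\rangle)$ to $\chi(h)$.
\item $\gamma=(\ell-1)/\sqrt q$.
\item To treat both parts of Theorem~\ref{thm:main} together, let
\[
(r,\lambda)=(k+\ell,\ \ell)\ \text{ in case (a)},\qquad
(r,\lambda)=\Bigl(k+1,\ \frac{\ell+1}2\Bigr)\ \text{ in case (b)}.
\]
We assume $r<q$ and put $c=r/q$.
\end{itemize}

Section~2 proves the subset estimate, and Section~3 applies it to $\RS_{q,k}$. The theorems are deduced in Section~4, and Section~5 contains closing comments.

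\section{A generating function bound for sums over subsets}

For $\rho>0$ define
\[
B(\rho)=\rho^{-r}\left(1+\rho^2+2\gamma\rho\right)^{q/2}.
\]

\begin{lemma}\label{lem}
Let $w_\alpha$ $(\alpha\in\fq)$ be complex numbers of modulus $1$ with $|\sum_\alpha w_\alpha|\le\gamma q$. Then for every $\rho>0$,
\[
\Bigl|\sum_{S\subseteq\fq,\ |S|=r}\ \prod_{\alpha\in S}w_\alpha\Bigr|\le B(\rho).
\]
\end{lemma}

\begin{proof}
The sum is the coefficient of $z^r$ in $P(z)=\prod_\alpha(1+w_\alpha z)$. By Cauchy's estimate, its modulus is at most $\rho^{-r}\max_{|z|=\rho}|P(z)|$. For $|z|=\rho$, the arithmetic-geometric mean inequality gives
\[
|P(z)|^{2/q}\le\frac1q\sum_\alpha|1+w_\alpha z|^2
=1+\rho^2+\frac2q\operatorname{Re}\Bigl(z\sum_\alpha w_\alpha\Bigr)
\le1+\rho^2+2\gamma\rho.\qedhere
\]
\end{proof}

\section{The standard Reed-Solomon code}

We use Weil's bound in the same form as \cite{GL}; see \cite[Lemma 4.1]{LW20}, or \cite[(9)]{Gao} with $Q=1$. For every nontrivial character $\chi$ of $\Ecal$ and every $j\ge0$,
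\begin{equation}\label{eq:weil}
\Bigl|\sum_{h\in\Mcal_j}\chi(h)\Bigr|\le\binom{\ell-1}{j}q^{j/2}.
\end{equation}

\begin{prop}\label{prop:count}
Let $f\in\Mcal_{k+\ell}$. In either case (a) or (b), if $\binom qr\ge q^\lambda B(\rho)$ for some $\rho>0$, then $d(f,\RS_{q,k})\le q-r$.
\end{prop}

\begin{proof}
Put $j=k+\ell-r$. Then $j\in\{0,\ell-1\}$, so $\binom{\ell-1}{j}=1$, and $\lambda=\ell-j/2$. Let $W$ count the pairs $(h,S)$ with $h\in\Mcal_j$, $S\subseteq\fq$, $|S|=r$ and
\[
\Bigl\langle h\prod_{\alpha\in S}(x-\alpha)\Bigr\rangle=\langle f\rangle.
\]
For such a pair, $f-h\prod_{\alpha\in S}(x-\alpha)$ has degree less than $k$ and agrees with $f$ on $S$. So it suffices to show that $W>0$. Orthogonality of characters gives
\[
q^\ell W=\sum_\chi\overline{\chi(f)}\,\Bigl(\sum_{h\in\Mcal_j}\chi(h)\Bigr)
\Bigl(\sum_{|S|=r}\prod_{\alpha\in S}\chi(x-\alpha)\Bigr).
\]
The trivial character contributes $q^j\binom qr$. For any other $\chi$, the first bracket has modulus at most $q^{j/2}$ by \eqref{eq:weil}. In degree one, \eqref{eq:weil} says that $|\sum_\alpha\chi(x-\alpha)|\le\gamma q$, so Lemma~\ref{lem} bounds the second bracket by $B(\rho)$. There are fewer than $q^\ell$ such characters. Hence
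\[
q^\ell W>q^j\binom qr-q^{\ell+j/2}B(\rho)=q^j\left(\binom qr-q^\lambda B(\rho)\right)\ge0.\qedhere
\]
\end{proof}

\section{Proof of the main results}

Put
\[
X=\lambda\ln q+\frac12\ln\bigl(2\pi qc(1-c)\bigr)+\frac16.
\]
Since $c(1-c)\le\frac14$ and $\frac12\ln\frac\pi2+\frac16=0.392\ldots$, we have
\begin{equation}\label{eq:X}
X\le\Bigl(\lambda+\frac12\Bigr)\ln q+\frac25.
\end{equation}
Stirling's inequalities $1\le n!/\bigl(\sqrt{2\pi n}\,(n/e)^n\bigr)\le e^{1/12}$, valid for $n\ge1$, give $\ln\binom qr-\lambda\ln q\ge qH(c)-X$. Thus Proposition~\ref{prop:count} applies as soon as
\begin{equation}\label{eq:goal}
\ln B(\rho)\le qH(c)-X\qquad\text{for some }\rho>0.
\end{equation}
This leads to a criterion in which $p$ does not appear.

\begin{prop}\label{prop:entropy}
Let $f\in\Mcal_{k+\ell}$. In either case (a) or (b), if $qH(c)\ge2X+\gamma q$, then $d(f,\RS_{q,k})\le q-r$.
\end{prop}

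\begin{proof}
Take $\rho=\sqrt{c/(1-c)}$, so that $\rho^{-r}(1+\rho^2)^{q/2}=e^{qH(c)/2}$. As $2\rho\le1+\rho^2$, we have $1+\rho^2+2\gamma\rho\le(1+\rho^2)e^\gamma$. Therefore $\ln B(\rho)\le\frac12(qH(c)+\gamma q)\le qH(c)-X$, which is \eqref{eq:goal}.
\end{proof}

The next statement combines the two parts of \cite[Theorem 7]{GL}, with the hypotheses multiplied by $q$. Corollaries 1 and 2 of \cite{GL} are special cases of it.

\begin{thm}\label{thm:sharp}
Let $f\in\Mcal_{k+\ell}$. In either case (a) or (b), suppose that
\begin{equation}\label{eq:hyp}
qF(p,c)\ge X+\gamma q\Bigl(\ln(2p)-\frac1p\ln(1+c)\Bigr).
\end{equation}
Then $d(f,\RS_{q,k})\le q-r$, with equality in case (a).
\end{thm}

\begin{proof}
By \eqref{eq:trivial}, only the inequality needs proof. Applying $\ln t\ge1-1/t$ at $t=1+c$, $t=1-c$ and $t=p/4$, and using $\ln8>2$, we get
\[
(1+c)\ln(1+c)\ge c\ge(1-c)\ln\frac1{1-c},\qquad \ln(2p)\ge3-\frac4p.
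\]
The first chain shows that $pF(p,c)\le(p-1)H(c)$. The last inequality and $\ln(1+c)<1$ show that the bracket in \eqref{eq:hyp} is at least $3-5/p$. Multiplying \eqref{eq:hyp} by $p$, we obtain
\begin{align*}
(p-1)\,qH(c)&\ge pX+(3p-5)\gamma q\\
&=(p-1)(2X+\gamma q)+(p-2)(2\gamma q-X).
\end{align*}
So Proposition~\ref{prop:entropy} applies if $p=2$ or $X\le2\gamma q$. The latter holds whenever $\ell\ge2$, because \eqref{eq:X} and $\lambda\le\ell$ then give
\[
X\le(\ell-1)\Bigl(5\ln\sqrt q+\frac25\Bigr)\le2(\ell-1)\sqrt q=2\gamma q.
\]
Here we used that the minimum of $2s-5\ln s$ over $s>0$ is $5-5\ln\frac52=0.418\ldots$.

It remains to treat $\ell=1$ with $p$ odd. Now $r=k+1$ and $f=x^r-bx^{r-1}+\cdots$. It suffices to find an $r$-subset $S$ of $\fq$ with sum $b$, since then $f-\prod_{\alpha\in S}(x-\alpha)$ has degree less than $k$. A union of $\lfloor r/2\rfloor$ pairs $\{\alpha,-\alpha\}$ with $\alpha\ne0$, together with $0$ if $r$ is odd, has sum zero. As $r<q$, we can exchange one of its elements for an outside element, and the sum becomes nonzero. Scaling the new set gives every nonzero sum.
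\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both parts the hypothesis, multiplied by $q$, reads
\[
qF(p,c)\ge\Bigl(\lambda+\frac12\Bigr)\ln q+\frac23+\gamma q\ln(2p).
\]
By \eqref{eq:X} this implies \eqref{eq:hyp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We work in case (a). Condition \eqref{eq:range} forces $2\le r<q$, so $q\ge3$. Take $\rho=c/(1-c)$. Then $\rho^{-r}(1+\rho)^q=e^{qH(c)}$ and
\[
1+\rho^2+2\gamma\rho=(1+\rho)^2\bigl(1-2(1-\gamma)c(1-c)\bigr).
\]
Hence $\ln B(\rho)\le qH(c)-(1-\gamma)c(1-c)q$. By \eqref{eq:range} and \eqref{eq:X},
\[
(1-\gamma)c(1-c)q\ge\frac{1-\gamma_0}2\min\{r,q-r\}\ge(\ell+1)\ln q\ge X.
\]
Thus \eqref{eq:goal} holds, and $f$ is ordinary by Proposition~\ref{prop:count} and \eqref{eq:trivial}. The last assertion follows because, for fixed $\gamma_0$, the right side of \eqref{eq:range} is $O(\sqrt q\ln q)$.
\end{proof}

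\noindent\textbf{Remark.} The radius $c/(1-c)$ is the one used by Chen, Hu and Ma, and Theorem~\ref{thm:rate} is essentially \cite[Proposition 9]{CHM} applied to $\Ecal$ with Weil's bound. That application does not give all of Theorem~\ref{thm:main}. For example, $(q,k,\ell)=(81,17,2)$ satisfies the hypothesis of Theorem~\ref{thm:main}(a), while their condition would require $12.92\ldots>13.19\ldots$.

\section{Conclusion}

The theorem of Gao and Li follows, with its original constants, from Weil's bound and a mean inequality for the factors of $\prod_\alpha(1+\chi(x-\alpha)z)$. Outside the elementary case $\ell=1$ with $p$ odd, its hypothesis implies the characteristic-free condition of Proposition~\ref{prop:entropy}. We have not reproved the estimates of \cite{GL} for the full distance distribution. They can be sharper than ours in large characteristic, but the error distance theorem does not need them.

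\begin{thebibliography}{99}

\bibitem{CH} B. Chen and J. Huang, Deep holes of full-length Reed--Solomon codes, arXiv:2610.29429.

\bibitem{CHM} H. Chen, C. Hu and G. Ma, Length bounds for MDS algebraic geometry codes of arbitrary positive genus, arXiv:2610.39434.

\bibitem{CM} Q. Cheng and E. Murray, On deciding deep holes of Reed-Solomon codes, \emph{TAMC 2007, LNCS} \textbf{4484}, 296--305.

\bibitem{Fan} X. Fan, Deep holes of Reed--Solomon and projective Reed--Solomon codes, arXiv:2610.31460.

\bibitem{Fang} W. Fang, The Cheng-Murray conjecture on deep holes of full-length Reed-Solomon codes, arXiv:2610.31531.

\bibitem{Gao} Z. Gao, Asymptotic distributions of the number of zeros of random polynomials in Hayes equivalence class over a finite field, arXiv:2203.06729.

\bibitem{GL} Z. Gao and J. Li, Improved error bounds for the distance distribution of Reed-Solomon codes, arXiv:2205.02277 (May 2022); journal version in \emph{IEEE Trans. Inform. Theory} \textbf{69} (2023), 3590--3596.

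\bibitem{HNW} Y. Han and J. Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341.

\bibitem{Kaipa} K. Kaipa, Deep holes and MDS extensions of Reed-Solomon codes, \emph{IEEE Trans. Inform. Theory} \textbf{63} (2017), 4940--4948.

\bibitem{Kosters} M. Kosters, The subset sum problem for finite abelian groups, arXiv:1112.6294.

\bibitem{LW20} J. Li and D. Wan, Distance distribution in Reed-Solomon codes, \emph{IEEE Trans. Inform. Theory} \textbf{66} (2020), 2743--2750; arXiv:1806.00152.

\bibitem{LiYWan} Y. Li and D. Wan, On error distance of Reed-Solomon codes, \emph{Sci. China Ser. A} \textbf{51} (2008), 1982--1988.

\bibitem{ZW} G. Zhu and D. Wan, Computing error distance of Reed-Solomon codes, \emph{TAMC 2012, LNCS} \textbf{7287}, 214--224.

\end{thebibliography}
\end{document}
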